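\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Cl}{\mathscr C}
\newcommand{\Q}{\mathscr Q}
\newcommand{\Ub}{\overline U}
\newcommand{\Eloc}{\mathcal E_{\mathrm{loc}}}
\newcommand{\Ecoh}{\mathcal E_{\mathrm{coh}}}
\newcommand{\Einv}{\mathcal E_{\mathrm{inv}}}
\newcommand{\Dcoh}{\Delta_{\mathrm{coh}}}
\newcommand{\St}{\operatorname{St}}
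\newcommand{\id}{\operatorname{id}}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{The Dimension Threshold for Invertible Realizations\\ in Conditional Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare two ways of realizing a smooth positive $k$-parameter family of probability densities on the $n$-torus: by an arbitrary law on Sobolev maps, and by a smooth family of diffeomorphisms applied to one random seed. For every $k\geq2$ and every bounded star-shaped Lipschitz parameter domain, we prove that the two least Dirichlet actions agree for all families if and only if $n=1$ or $n>k$. For $n>k$, every finite-action law is a limit of diffeomorphic realizations with exactly the same marginals and converging action. This is a multi-parameter counterpart of Shnirelman's approximation theorem. The proof merges two families of diffeomorphisms into one by opening cavities in the first and flattening them along the relative motion. For $2\leq n\leq k$, two crossing mixture components give a strict gap. When $n=2$, the gap can be arbitrarily large while the unrestricted minimum stays bounded. One auxiliary uniform coordinate removes the gap for any number of parameters.
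\end{abstract}

\section{Introduction}
A conditional generator realizes a family of probability measures by following one random seed through all conditions. We ask whether the least energy of such a realization increases when the generator is required to be invertible.

Let $\rho_y$, $y\in U\subset\R^k$, be smooth positive probability densities on $\T^n$. A coherent realization is a law $Q$ on Sobolev maps $\sigma:U\to\T^n$ under which $\sigma(y)$ has density $\rho_y$. Its least action is
\[
 \Ecoh=\inf_Q\ \frac12\,\E_Q\int_U|\nabla\sigma|^2\dif y .
\]
This Kantorovich problem with infinitely many marginals is Lavenant's Lagrangian lifting of the Dirichlet energy \cite{LavenantLifting}. Its value dominates the Wasserstein Dirichlet energy $\Eloc$ of the family \cite{Brenier2003,Lavenant2019}. For $k=2$, Wang, Zhang, and Zhou \cite{WZZ} prove that $\Dcoh=\Ecoh-\Eloc$ vanishes exactly when the local optimal-transport velocities commute, and that it has quartic order on small squares about a nonflat point.

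The lower bound in \cite{WZZ} holds for all laws. Their ordered and radial competitors, and their minimizer in the flat case, have the special form $\sigma(y)=F_y(z)$, with $F_y$ a diffeomorphism and $z$ a random seed. Normalizing flows \cite{TabakVandenEijnden} with a conditioning variable have the same form. Restricting the infimum to these realizations gives a Monge problem, whose value we call $\Einv$. We determine the dimensions in which the restriction is free: for $k\geq2$,
\[
 \Einv=\Ecoh\ \text{ for every family}
 \quad\Longleftrightarrow\quad n=1\ \text{ or }\ n>k
\]
(Theorem~\ref{thm:threshold}). For $n>k$ we approximate every admissible law, optimal or not (Theorem~\ref{thm:approximation}). For $k=n=2$, the dimensions of the experiments in \cite{WZZ}, the ratio $\Einv/\Ecoh$ is unbounded over smooth positive families (Proposition~\ref{prop:crossing}). Adding one uniform coordinate always restores equality, even if $n+1\leq k$ (Theorem~\ref{thm:augmentation}).

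The threshold comes from two populations passing through each other. An invertible generator must keep them in disjoint sets. Their relative velocities span at most $k$ directions. If $n>k$, the populations can occupy alternating thin layers tangent to those directions and slide freely. If the relative velocities span $\R^n$, no such layers exist. The difficulty is to turn this local picture into one global family of diffeomorphisms. With several parameters, velocity fields can be integrated only if they commute, so they cannot simply be patched together. We work with the maps throughout.

For two marginals, the corresponding questions are answered by Brenier's theorem \cite{Brenier1991} and by the equality of the Monge and Kantorovich values for continuous costs and an atomless source \cite{Pratelli}. Monge solutions also exist for barycentric costs with finitely or infinitely many marginals \cite{GangboSwiech,Pass}. The closest earlier result is Shnirelman's theorem \cite{Shnirelman}: in a cube of dimension at least three, Brenier's generalized incompressible flows \cite{Brenier1989} can be approximated in action by smooth flows with the same endpoints. Ambrosio and Figalli \cite[Section~5]{AmbrosioFigalli} approximate by measure-preserving maps, not necessarily injective, in every dimension. These results concern one time variable. We treat several variables, and we prescribe all marginals but no boundary coupling.

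Our reduction to finite mixtures follows the smoothing and sampling steps of \cite{Shnirelman,AmbrosioFigalli}. The merging construction draws on triangular rearrangements \cite{Knothe,Rosenblatt}, polyhedral deformation \cite{FedererFleming}, and the finite energy of cavitation maps \cite{Ball}. The obstruction is an elementary case of compensated compactness \cite{Tartar}. Using a thin extra dimension to separate crossing particles is suggested by Brenier's hydrostatic interpretation of generalized flows \cite{Brenier2008} and by augmented neural differential equations \cite{Dupont}. Known barriers for generators with multimodal targets concern derivatives in the seed \cite{Cornish,Tam}. Our action leaves those derivatives unrestricted.

Section~\ref{sec:main} states the results, Section~\ref{sec:example} gives the example with a gap, and Section~\ref{sec:proofs} contains the proofs. We write $\T^n=\R^n/\Z^n$, use $\partial_i$ for parameter derivatives and $D$ for derivatives in the torus variable, and set $F_y=F(y,\cdot)$. The symbol $\#$ denotes pushforward. Smoothness on $\Ub$ means smoothness on a neighbourhood.

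\section{Main Results}
\label{sec:main}
We define the two minimization problems and then compare their values.

\subsection{Coherent and invertible realizations}

\begin{assumption}[Parameter domain and regular families]
\label{ass:domain}
The set $U\subset\R^k$, $k\geq2$, is a bounded Lipschitz domain, star-shaped about $y_\star$. A \emph{regular family} is a smooth function $\rho:\Ub\times\T^n\to(0,\infty)$ with $\int\rho_y\dif x=1$ for every $y$.
\end{assumption}

This assumption on $U$ is in force throughout. The space of sections is $\mathcal S=H^1(U;\R^n)/\Z^n$, with the quotient distance $d_{\mathcal S}$. Since $H^1$ maps from a simply connected domain to the circle have real $H^1$ lifts \cite{BethuelZheng}, this is the space of $H^1$ maps $U\to\T^n$.

\begin{definition}[Laws and flow laws]
A \emph{law} is a finite Borel measure $Q$ on $\mathcal S$ with
\[
 \A(Q)=\frac12\int_{\mathcal S}\int_U|\nabla\sigma|^2\dif y\dif Q<\infty .
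\]
It has \emph{density} $m$ if the map $(\sigma,y)\mapsto(y,\sigma(y))$ pushes $Q\otimes\mathrm dy$ to $m\dif y\dif x$. The set of laws with density $\rho$ is $\Q(\rho)$.

A \emph{flow} is a smooth map $F:\Ub\times\T^n\to\T^n$ such that every $F_y$ is a diffeomorphism. A \emph{flow law} is the image of $\nu(z)\dif z$ under $z\mapsto F(\cdot,z)$, where $F$ is a flow and the seed density $\nu$ is smooth and positive. For a regular family, set
\[
 \Ecoh(\rho)=\inf_{Q\in\Q(\rho)}\A(Q),\qquad
 \Einv(\rho)=\inf\{\A(Q):Q\in\Q(\rho)\text{ is a flow law}\}.
\]
\end{definition}

The laws in $\Q(\rho)$ are probabilities; we allow other masses in order to add laws. We say that $Q_j\to Q$ \emph{strongly} if the convergence is narrow on $\mathcal S$ and $\A(Q_j)\to\A(Q)$. For probabilities, Poincar\'e's inequality shows that this is convergence in the quadratic Wasserstein distance over $(\mathcal S,d_{\mathcal S})$.

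\subsection{The dimension threshold}

\begin{theorem}[Equality of the two actions]
\label{thm:threshold}
Under Assumption~\ref{ass:domain}, the equality $\Einv(\rho)=\Ecoh(\rho)$ holds for every regular family on $\T^n$ if and only if $n=1$ or $n>k$.
\end{theorem}

For one parameter, both values equal $\Eloc$ in every dimension, because the optimal velocity can be integrated. The gap therefore requires several parameters. The case $n>k$ follows from a density theorem.

\begin{theorem}[Approximation by diffeomorphisms]
\label{thm:approximation}
Let $n>k$ and let $\rho$ be regular. Every $Q\in\Q(\rho)$ is a strong limit of flow laws in $\Q(\rho)$.
\end{theorem}

For $\rho\equiv1$, this approximates every $k$-parameter generalized incompressible flow by smooth families of volume-preserving diffeomorphisms. Strong convergence also controls actions defined by other metrics, so the result applies to measures on moving level sets.

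\begin{corollary}[Conditional measures on toral fibres]
\label{cor:coarea}
In the two-parameter coarea setting of \cite[Assumption~2.1]{WZZ}, suppose that the fibres $M_y$ are diffeomorphic to $\T^n$ with $n\geq3$. Then the coherence gap $\Dcoh$ is the infimum of the excess actions of smooth families of diffeomorphisms $F_y:M_{y_\star}\to M_y$ that push the conditional measure $\mu_{y_\star}$ to $\mu_y$.
\end{corollary}

\subsection{One auxiliary coordinate}

Write $(\rho\otimes1)(y,x,u)=\rho(y,x)$ for $(x,u)\in\T^n\times\T$.

\begin{theorem}[Augmented generators]
\label{thm:augmentation}
For every $n\geq1$ and every regular family,
\[
 \Einv(\rho\otimes1)=\Ecoh(\rho\otimes1)=\Ecoh(\rho).
\]
More precisely, for each $Q\in\Q(\rho)$ there are flow laws in $\Q(\rho\otimes1)$ whose first $n$ components converge strongly to $Q$ and whose last component has action tending to zero.
\end{theorem}

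\section{An Explicit Family with a Gap}
\label{sec:example}
Let $2\leq n\leq k$. We move one bump through another along a harmonic map whose zeros stay away from $\partial U$. Translating and dilating $U$ multiplies all actions by one constant, so assume $\overline{B(0,2)}\subset U$. Define
\[
 \gamma(y)=a\Bigl(y_1,\dots,y_{n-1},\ \sum_{i=n}^k y_i^2-(k-n+1)y_1^2-1\Bigr),
\]
with $a>0$ so small that $|\gamma|\leq1/10$ on $\Ub$. Each component is harmonic. The zeros of $\gamma$ lie on the unit sphere, and $\nabla\gamma$ has rank $n$ at the zero $y^0=e_n\in\R^k$.

Choose $r>0$ so that $|\gamma|\geq5r$ on $\Ub\setminus B(0,2)$. Decreasing $r$, we may also assume that $(\gamma,y_{n+1},\dots,y_k)$ maps a neighbourhood of $y^0$ in $U$ diffeomorphically onto a set containing $\overline{B(0,10r)}\times[-r,r]^{k-n}$. Let $\eta$ be a smooth even probability density supported in $B(0,r)$, with $\eta(0)>0$. Set
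\[
 \rho^\eps_y(x)=\frac{1-\eps}{2}\bigl[\eta(x)+\eta(x-\gamma(y))\bigr]+\eps,
 \qquad A_0=\frac14\int_U|\nabla\gamma|^2\dif y .
\]
The family is regular for $0<\eps<1$.

\begin{proposition}[Two crossing components]
\label{prop:crossing}
For $2\leq n\leq k$,
\begin{equation}
 \sup_{0<\eps<1}\Ecoh(\rho^\eps)\leq A_0<\liminf_{\eps\to0}\Einv(\rho^\eps).
 \label{eq:gap}
\end{equation}
If $n=2$, there is $c>0$ such that $\Einv(\rho^\eps)\geq c/\eps$ for all small $\eps$.
\end{proposition}

The upper bound comes from choosing a mixture component once and following it. The stronger lower bound for $n=2$ is topological: two particles that follow different components around a small circle in $U$ must collide inside it.

\section{Proofs}
\label{sec:proofs}
We first build maps that correct marginals and reduce the approximation problem to finite sums of flow laws. We then show how to insert mass into a flow, and use this to merge two flows. The last subsection proves the lower bounds.

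Maps into tori are lifted whenever we add or subtract them. Constants $C$ may change from line to line. We write $\St(\beta)$ for the law of constant sections with density $\beta(x)$, and $T^*m=(m\circ T)|\det DT|$ for the pullback of a density. The image of $Q$ under $\sigma\mapsto T(\cdot,\sigma(\cdot))$ is $T_*Q$. Skorokhod's representation, the chain rule, and uniform integrability of $\|\nabla\sigma\|_2^2$ give
\begin{equation}
 Q_j\to Q\text{ strongly},\quad T_j\to T\text{ in }C^1
 \quad\Longrightarrow\quad (T_j)_*Q_j\to T_*Q\text{ strongly}.
 \label{eq:composition}
\end{equation}

\subsection{Marginal corrections}

We need rearrangements that remain smooth when the initial density vanishes on an open set. Let $\kappa(s)=(1-|s|)_+$. For $e\in\R^n\setminus\{0\}$, put
\[
 m^e(y,x)=\int\kappa(s)\,m(y,x+se)\dif s .
\]
The integer translates of $\kappa$ sum to one. Hence, for $e\in\Z^n$, $m^e$ is the average of $m$ over closed lines of direction $e$.

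\begin{lemma}[Line averaging]
\label{lem:averaging}
Let $m\geq0$ be smooth on $\Ub\times\T^n$, with $m^e>0$. The equation
\begin{equation}
 \int_0^{h}m^e(y,x+te)\dif t=-\int\kappa(s)\int_0^s m(y,x+te)\dif t\dif s
 \label{eq:averaging}
\end{equation}
defines a smooth function $h(y,x)$ with $|h|\leq1$. The map $\pi=\pi[m,e]=x+he$ pushes $m_y$ to $m^e_y$ and satisfies
\begin{equation}
 \det D\pi=1+e\cdot\nabla_xh=m/(m^e\circ\pi).
 \label{eq:jacobian}
\end{equation}
It is a flow if $m>0$. Its value at $x$ depends only on $m_y$ along $x+[-2,2]e$. For each $j$, it depends continuously in $C^j$ on $m\in C^j$.
\end{lemma}

\begin{proof}
Let $M$ be a primitive of $m_y$ along a line of direction $e$. Then $\kappa*M$ is a primitive of $m^e_y$ and an increasing bijection of $\R$. Equation~\eqref{eq:averaging} reads $(\kappa*M)(t+h)=M(t)$. Since $(\kappa*M)(t-1)\leq M(t)\leq(\kappa*M)(t+1)$, we obtain $|h|\leq1$ and the locality statement. The implicit function theorem gives smoothness, continuous dependence, and \eqref{eq:jacobian}. If $m>0$, each line is mapped diffeomorphically onto itself, and change of variables gives the pushforward. For general $m$, apply this to $m+\eps$ and let $\eps\to0$.
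\end{proof}

Let $m_{(i)}$ be the integral of $m$ over $x_{i+1},\dots,x_n$, and suppose $m_{(n-1)}>0$. Averaging successively along $e_n,\dots,e_1$ gives a triangular map $\Gamma[m]$ that pushes $m_y$ to a constant density. Its components are
\begin{equation}
 \Gamma[m]_i=x_i-\frac1{m_{(i-1)}}\int\kappa(s)\int_0^s m_{(i)}(y,x+te_i)\dif t\dif s .
 \label{eq:triangular}
\end{equation}

For nonzero laws with smooth nonnegative densities, write $Q_j\Rightarrow Q$ if $Q_j\to Q$ strongly and the densities converge in $C^1(\Ub\times\T^n)$. This convergence is metrizable. Let $\Cl$ be the closure of the flow laws under $\Rightarrow$.

\begin{lemma}[Stability of the closure]
\label{lem:closure}
Let $Q\in\Cl$ have density $m$.
\begin{enumerate}[label=(\alph*)]
\item If $T$ is a flow, then $T_*Q\in\Cl$.
\item If $m^e>0$, then $\pi[m,e]_*Q\in\Cl$.
\item If $m=\rho$ is regular, then $Q$ is a strong limit of flow laws in $\Q(\rho)$.
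\end{enumerate}
\end{lemma}

\begin{proof}
Take flow laws $Q_j\Rightarrow Q$ with densities $m_j$, normalized to have the mass of $Q$. Apply \eqref{eq:composition} with the flows $T$, $\pi[m_j,e]$, and $\Gamma[\rho]^{-1}\circ\Gamma[m_j]$, respectively. The resulting densities are $T_\#m_j$, $m_j^e$, and $\rho$, which converge in $C^1$.
\end{proof}

\subsection{Finite mixtures and the auxiliary coordinate}

Let $p_t$ be the heat kernel on $\T^n$, and fix a regular family $\rho$. For $X\in L^2(\T;H^1(U;\R^n))$, written $X(y,u)$, set
\[
 m_X(y,x)=\int_\T p_t(x-X(y,u))\dif u,\qquad
 T_X=\Gamma[\rho]^{-1}\circ\Gamma[m_X].
\]
When $m_X$ is smooth, let $Q_{t,X}\in\Q(\rho)$ be the law of $y\mapsto T_X(y,z+X(y,u))$ under $p_t(z)\dif z\dif u$.

\begin{lemma}[Smoothing with exact marginals]
\label{lem:mixtures}
Every $Q\in\Q(\rho)$ is a strong limit of laws $Q_{t,X}$ with $X$ smooth on $\Ub\times\T$. It is also a strong limit of laws in $\Q(\rho)$ that are finite sums of flow laws.
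\end{lemma}

\begin{proof}
Choose lifts with mean in $[0,1)^n$ and represent $Q$ as the law of some $\sigma\in L^2(\T;H^1(U;\R^n))$. Then $m_\sigma=\rho*p_t$, so $T_\sigma\to\id$ in $C^1$ and $Q_{t,\sigma}\to Q$ strongly as $t\to0$.

Fix $t$, and let $X_j\to\sigma$ in $L^2(\T;H^1)$, with $m_{X_j}$ smooth. The functions $m_{X_j}(y,\cdot)$ are bounded below by $\min p_t$ and are uniformly bounded in $C^1(\T^n)$. Moreover,
\begin{align*}
 \|(m_{X_j}-m_\sigma)(y)\|_{C^1(\T^n)}&\leq C\int_\T|X_j-\sigma|\dif u,\\
 \|\nabla_y(m_{X_j}-m_\sigma)(y)\|_{C^0(\T^n)}&\leq
 C\int_\T\bigl(|\nabla X_j-\nabla\sigma|+\min\{1,|X_j-\sigma|\}\,|\nabla\sigma|\bigr)\dif u .
\end{align*}
Both right-hand sides tend to zero in $L^2(U)$. By \eqref{eq:triangular}, the same two norms of $T_{X_j}-T_\sigma$ tend to zero in $L^2(U)$, and $DT_{X_j}$ is uniformly bounded. The gradient of a section of $Q_{t,X_j}$ is
\[
 \nabla_yT_{X_j}(y,z+X_j)+DT_{X_j}(y,z+X_j)\nabla X_j .
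\]
The first term converges in $L^2$. The second is a bounded factor converging in measure times a factor converging in $L^2$. Thus $Q_{t,X_j}\to Q_{t,\sigma}$ strongly.

By density we may take $X_j$ smooth. We may instead let $X_j(\cdot,u)$ take finitely many values, each smooth on $\Ub$. Each value then contributes one flow law to $Q_{t,X_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:augmentation}]
Fix $t$ and a smooth $X$. The flow $(z,u)\mapsto(z+X(y,u),u)$ pushes the seed density $p_t(z)$ to $p_t(x-X(y,u))>0$. Averaging along $e_{n+1}$ changes only the last coordinate and gives density $m_X\otimes1$. Applying $T_X$ to the other coordinates gives $\rho\otimes1$. The composite flow has the form
\[
 (z,u)\longmapsto\bigl(Y(y,z,u),\,u+h(y,z,u)\bigr),
\]
where $Y$ has law $Q_{t,X}$, and $Y-z$ and $h$ are periodic. Conjugating its lift by a dilation in $u$ gives, for each integer $N\geq1$, the flow
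\[
 (z,u)\longmapsto\bigl(Y(y,z,Nu),\,u+N^{-1}h(y,z,Nu)\bigr).
\]
Its density is still $\rho\otimes1$, its first $n$ components still have law $Q_{t,X}$, and its last component has action $O(N^{-2})$. Lemma~\ref{lem:mixtures} now gives the approximation and $\Einv(\rho\otimes1)\leq\Ecoh(\rho)$. Discarding the last coordinate gives $\Ecoh(\rho)\leq\Ecoh(\rho\otimes1)\leq\Einv(\rho\otimes1)$.
\end{proof}

\subsection{Opening cavities in a flow}

In this subsection and the next, $n>k$; in particular $n\geq3$. We first modify a flow so that it holds finitely many small balls at rest. The mass is gathered into grains, and the balls travel through the empty space between them. Motion in that space can be very large without contributing to the action.

\begin{lemma}[Inserting stationary cores]
\label{lem:insertion}
Let $Q$ be a flow law with density $\alpha$, and let $x_1,\dots,x_\ell\in\T^n$ be distinct. There are $c,C>0$ and, for each large integer $K$, a law $Q_K=Q_K'+Q_K''$ with smooth density $\alpha_K$, such that the following hold with $Z_K=\bigcup_lB(x_l,C/K)$.
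\begin{enumerate}[label=(\alph*)]
\item One has $\alpha_K=\alpha$ outside $\Ub\times Z_K$, $\alpha_K\leq C$, and $|\nabla_{y,x}\alpha_K|\leq CK$.
\item The sections of $Q_K$ satisfy $|\nabla\sigma|\leq C$, and $Q_K''$ has mass at most $CK^{-n}$. There is a coupling of $Q_K'$ with $Q$ in which the two lifted sections are within $C/K$ at every $y$, and coincide there unless both lie in $Z_K$.
\item For every smooth $\beta\geq0$ supported in $\bigcup_lB(x_l,c/K)$, one has $Q_K+\St(\beta)\in\Cl$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize the mass and relabel by $\Gamma[\nu]$, so that $Q$ comes from a flow $F$ with seed density $1$. Put $G_y=F_y^{-1}$ and $a_l(y)=G_y(x_l)$. We work in the seed space. Call a function \emph{$K$-bounded} if, for every $j\geq0$, its derivatives of order $j$ in the parameter and torus variables are $O(K^j)$. These are ordinary bounds after both variables are dilated by $K$.

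\textit{Step 1: moving the centres to a null set.}
Extend a lift of $a_l$ to a smooth compactly supported map on $\R^k$. Let $\chi(\cdot-v)$, $v\in\Z^k$, be a smooth partition of unity subordinate to the open vertex stars of the standard periodic triangulation. At most $k+1$ terms are nonzero at any point. With integer parts taken componentwise, set
\[
 \hat a_l(y)=\frac1K\sum_v\chi(Ky-v)\lfloor Ka_l(v/K)\rfloor .
\]
Then $K(\hat a_l-a_l)$ is $K$-bounded. Also, $K\hat a_l$ takes values in the union $\Sigma$ of all convex hulls of at most $k+1$ integer points with diameter at most a fixed constant. This union is periodic, locally finite, and independent of $K$. Since $k<n$, it is a closed null set.

Choose $r_0>0$ and a smooth periodic function $g\geq0$, not identically zero, that vanishes within distance $r_0$ of $\Sigma$. For a large integer $p$, every line of direction $e=(1,p,\dots,p^{n-1})$ meets $\{g>0\}$, since it is $O(1/p)$-dense in $\T^n$. Dividing $g$ by $g^e$, we arrange that $g^e\equiv1$.

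\textit{Step 2: grains and cores.}
Define the embeddings
\[
 \iota_{l,y}(x)=G_y(x)+\hat a_l(y)-a_l(y),\qquad x\in B(x_l,4c/K).
\]
For small $c$, their images lie in $B(\hat a_l(y),r_0/(2K))$. They therefore miss the support of the grain density $g(K\cdot)$, and for large $K$ they are pairwise disjoint. Cut off the vector fields $(\partial_i\iota_{l,y})\circ\iota_{l,y}^{-1}$ inside these images, and integrate along the segments from $y_\star$. This gives a flow $W$ that fixes the support of $g(K\cdot)$ pointwise and satisfies
\[
 W_y\circ\iota_{l,y_\star}=\iota_{l,y}\quad\text{on }B(x_l,3c/K).
\]
No estimate on $W$ will be needed.

Take a smooth $\zeta\geq0$ supported in $B(0,3c)$ and equal to one on $B(0,2c)$. Set
\[
 m_y=g(K\cdot)+\sum_l(\iota_{l,y})_\#\zeta(K(\cdot-x_l)).
\]
This density is $K$-bounded, $m_y=(W_y)_\#m_{y_\star}$, and $m^{e/K}\geq1$. Put $\pi=\pi[m,e/K]$ and $\pi^0=\pi[g(K\cdot),e/K]$. By \eqref{eq:averaging}, $K(\pi-\id)$ is $K$-bounded. The map $\pi^0$ is independent of $y$ and pushes $g(K\cdot)$ to $1$. Outside $\bigcup_lB(a_l(y),C/K)$, we have $\pi_y=\pi^0$ and $m_y^{e/K}=1$.

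\textit{Step 3: returning the cores to their positions.}
On $B(x_l,2c/K)$, consider
\[
 j_s=(1-s)G_y+s\,\pi_y\circ\iota_{l,y},\qquad 0\leq s\leq1 .
\]
Up to a translation, this is $((1-s)\id+s\pi_y)\circ\iota_{l,y}$. The outer map preserves each line of direction $e$ and is nondecreasing on it. By \eqref{eq:jacobian}, its derivative along the line is bounded below on $\iota_{l,y}(B(x_l,2c/K))$, uniformly in $K$ and $s$. Thus $j_s$ is an embedding whose Jacobian is bounded away from zero.

Multiply $\partial_sj_s$ by a $K$-bounded cutoff supported in $B(x_l,2c/K)$ and equal to one on $B(x_l,c/K)$. Compose with $j_s^{-1}$, extend by zero, and sum over $l$. In the dilated variables, the resulting vector field has bounded derivatives of every order. Integrating it from $s=1$ to $s=0$ gives a flow $V$ such that $K(V^{\pm1}-\id)$ is $K$-bounded, $V_y=\id$ outside $\bigcup_lB(a_l(y),C/K)$, and $V_y\circ j_1=j_0$ on $B(x_l,c/K)$. Hence the smooth map $\Phi_y=F_y\circ V_y\circ\pi_y\circ W_y$ satisfies
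\begin{equation}
 \Phi_y\circ\iota_{l,y_\star}=\id\quad\text{on }B(x_l,c/K).
 \label{eq:stationary}
\end{equation}

\textit{Step 4: verification.}
Let $Q_K$ be the law of $\Phi(\cdot,z)$ under $m_{y_\star}(z)\dif z$. Let $Q_K'$ and $Q_K''$ be its grain and core parts. Its density is $(F_y\circ V_y)_\#m_y^{e/K}$, which proves (a). Its sections are $F_yV_y\pi_y(z)$ for grains and $F_yV_y\pi_y\iota_{l,y}(x)$ for cores, so their gradients are bounded. Coupling the grain section with $F_y(\pi^0(z))$ proves (b).

For (c), fix $K$ and replace $\pi$ in $\Phi$ by $\pi[m+\eps W_\#1,e/K]$. This gives flows $\Phi^\eps$ converging smoothly to $\Phi$ as $\eps\to0$. Give them the positive seed densities
\[
 m_{y_\star}+\eps+\sum_l(\iota_{l,y_\star})_\#\bigl(\beta\,1_{B(x_l,c/K)}\bigr).
\]
By \eqref{eq:stationary}, their laws converge strongly to $Q_K+\St(\beta)$. The first two terms are pushed to $(F\circ V)_\#(m+\eps W_\#1)^{e/K}$, which converges smoothly to $\alpha_K$. The pushforward of the sum converges smoothly to $\beta$, because $\Phi^\eps_y\circ\iota_{l,y_\star}\to\id$ smoothly on $B(x_l,c/K)$.
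\end{proof}

We now enlarge the cores. Let $\|\cdot\|$ be a norm on $\R^n$ that is smooth away from zero. Suppose that the balls $\{\|x-x_l\|\leq t_0\}$ are embedded and disjoint in $\T^n$ for some $t_0>1$. Let $\phi:[0,\infty)\to[0,1]$ be smooth and nondecreasing, zero exactly on $[0,1]$, and one on $[t_0,\infty)$. For $0\leq\delta\leq1$, set
\[
 \Theta_\delta(x)=x_l+\lambda_\delta(\|x-x_l\|)(x-x_l),\qquad
 \lambda_\delta=\delta+(1-\delta)\phi,
\]
on these balls, and $\Theta_\delta=\id$ elsewhere. We call $\Theta=\Theta_0$ a \emph{collapse} and the sets $\{\|x-x_l\|\leq1\}$ its \emph{cavities}. It is smooth and maps the complement of the cavities diffeomorphically onto $\T^n\setminus\{x_1,\dots,x_\ell\}$. We write $\Theta^{-1}$ for the inverse there. For $\delta>0$, $\Theta_\delta$ is a diffeomorphism.

At radius $t$, the angular stretch of $\Theta_\delta$ is $\lambda_\delta$ and the radial stretch is $\lambda_\delta+t\lambda_\delta'\geq\lambda_\delta$. Since $\lambda_\delta\geq\max\{\delta,\|\Theta_\delta(x)-x_l\|/t_0\}$, it follows that
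\begin{equation}
 \det D\Theta_\delta=\lambda_\delta^{n-1}(\lambda_\delta+t\lambda_\delta'),\qquad
 |D\Theta_\delta^{-1}(x)|\leq\frac{C}{\delta+\min_l|x-x_l|}.
 \label{eq:collapse}
\end{equation}
The last bound is square integrable at $\delta=0$ because $n\geq3$.

\begin{lemma}[Filling cavities]
\label{lem:cavities}
Let $Q$ be a flow law with density $\alpha$, let $\Theta$ be a collapse, and let $\beta\geq0$ be smooth and supported in its cavities. Then $(\Theta^{-1})_*Q+\St(\beta)$ belongs to $\Cl$ and has density $\Theta^*\alpha+\beta$.
\end{lemma}

\begin{proof}
The seeds whose sections meet a centre form the null set $\bigcup_la_l(\Ub)$. Dominated convergence and \eqref{eq:collapse} therefore show that $(\Theta^{-1})_*Q$ is a law, and that it is the strong limit of $(\Theta_\delta^{-1})_*Q$. Its density is $\lim\Theta_\delta^*\alpha=\Theta^*\alpha$.

Take $Q_K$ from Lemma~\ref{lem:insertion}. Put $\delta=c'/K$, with $c'$ so small that $\Theta_\delta$ maps the cavities into $\bigcup_lB(x_l,c/K)$. Part (c), applied to $(\Theta_\delta)_\#\beta$, and Lemma~\ref{lem:closure}(a) give
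\[
 (\Theta_\delta^{-1})_*Q_K+\St(\beta)\in\Cl .
\]
We let $K\to\infty$. The coupled sections in part (b) differ on a set of sections and parameters of measure $O(\delta^n)$. After applying $\Theta_\delta^{-1}$, their difference is bounded and their gradients are $O(\delta^{-1})$. Their mean squared distance in $\mathcal S$ is thus $O(\delta^{n-2})$. The image of $Q_K''$ has mass $O(\delta^n)$ and action $O(\delta^{n-2})$. This proves strong convergence.

Since $\Theta_\delta^*\alpha\to\Theta^*\alpha$ smoothly, it remains to estimate $\Theta_\delta^*(\alpha_K-\alpha)$. On its support, $\lambda_\delta\leq C\delta$. There $\det D\Theta_\delta$ is $O(\delta^{n-1})$ and its gradient is $O(\delta^{n-2})$, by \eqref{eq:collapse}. The factor $(\alpha_K-\alpha)\circ\Theta_\delta$ is bounded and has gradient $O(\delta^{-1})$. Their product is $O(\delta^{n-2})$ in $C^1$, as required.
\end{proof}

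\subsection{Merging two flows}

We flatten the cavities into layers tangent to the velocity of the surrounding flow. We first do this in one periodic cell with constant data.

Write $\xi=(\xi',\xi_n)\in[-\frac12,\frac12]^n$. Fix a small $\eps>0$ and an integer $P\geq1$, and put
\[
 \Lambda=\operatorname{diag}(1,\dots,1,P),\qquad I_s=[-\tfrac12+s,\tfrac12-s].
\]
Choose a collapse $\Theta$ with centre $0$ whose cavity contains $I_\eps^{n-1}\times[-\frac18,\frac18]$, and which is the identity outside a compact subset of the interior of $I_{\eps/2}^{n-1}\times[-\frac14,\frac14]$. A weighted $\ell^p$ norm with large even $p$ provides one. Let
\[
 b(\xi)=b_0(\xi_1)\cdots b_0(\xi_{n-1})\,b_1(\xi_n),
\]
where $b_0,b_1$ are smooth probability densities supported in $I_\eps$ and $[-\frac18,\frac18]$. We take $b_0$ constant on $I_{2\eps}$, with $b_0\leq1+C\eps$ and $|b_0'|\leq C/\eps$.

Choose a smooth periodic map $\psi$ with $\psi(\xi')=\xi'$ on $I_{\eps/2}^{n-1}$. Choose also a smooth nondecreasing function $\varsigma$ that vanishes on $[-\frac14,\frac14]$ and satisfies $\varsigma(t+1)=\varsigma(t)+1$. For a thickness $0<\tau\leq1$, let $s_\tau$ be the inverse of $t\mapsto\tau t+(1-\tau)\varsigma(t)$, so that $s_\tau(t)=t/\tau$ for $|t|\leq\tau/4$. For a slope $q\in\R^{n-1}$, define diffeomorphisms of $\T^n$ by
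\[
 L(\xi)=(\xi',\xi_n-Pq\cdot\psi(\xi')),\qquad
 J(\xi)=(\xi',s_\tau(\xi_n)),\qquad S=J\circ L .
\]
Given numbers $\alpha,\beta>0$ and a matrix $w\in\R^{n\times k}$, set
\begin{gather}
 \mathsf m=\alpha\det D(S^{-1}\circ\Theta\circ S)+\beta\,S^*b,\qquad
 \Psi=\Gamma[\mathsf m]\circ S^{-1}\circ\Theta^{-1}\circ S,
 \label{eq:cell}\\
 \mathsf c(\alpha,\beta,w;q,\tau)=\int_{\T^n}|\Lambda^{-1}D\Psi\,\Lambda w-w|^2\dif\xi .\nonumber
\end{gather}
The density $\mathsf m$ has mass $\alpha+\beta$. It equals $\alpha$ on at least half of every closed $\xi_n$-line, so $\Gamma[\mathsf m]$ is defined. Write $w'$ for the first $n-1$ rows of $w$ and $w_n$ for its last row.

\begin{lemma}[The cell estimate]
\label{lem:cell}
The function $\mathsf c$ is finite and continuous. Given $C_0\geq1$ and $\vartheta>0$, one can choose $\eps$ and $P$ so that
\[
 \limsup_{\tau\to0}\mathsf c(\alpha,\beta,w;q,\tau)<\vartheta
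\]
whenever $C_0^{-1}\leq\alpha,\beta\leq C_0$, $|w|\leq C_0$, and $w_n=q^{\mathsf T}w'$.
\end{lemma}

\begin{proof}
In the variable $\hat\xi=S(\xi)$, the integrand is continuous in the data and locally uniformly bounded by $C|\hat\xi|^{-2}$. This gives the first assertion. In the rest of the proof, $C$ depends only on $C_0,n,k$, and $C_\eps$ may also depend on $\eps$. Neither depends on $P$, $q$, or $\tau$.

\textit{Step 1: removing the slope.}
Put $\Theta^\tau=J^{-1}\circ\Theta\circ J$. Then $\mathsf m=\mathsf m_\tau\circ L$, where
\[
 \mathsf m_\tau(\xi)=\bigl(\alpha\det D\Theta+\beta\tau^{-1}b\bigr)(\xi',\xi_n/\tau)
 \quad\text{for }|\xi_n|\leq\tau/4,
\]
and $\mathsf m_\tau=\alpha$ elsewhere. The map $L$ translates each $\xi_n$-line, so it commutes with averaging along $e_n$. Hence
\[
 \Psi=\Gamma'\circ L^{-1}\circ\Xi\circ L,\qquad
 \Xi=\pi[\mathsf m_\tau,e_n]\circ(\Theta^\tau)^{-1}.
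\]
Here $\Gamma'$ acts only on $\xi'$ and is the triangular map of $\int\mathsf m_\tau\dif\xi_n$. As $\tau\to0$, this marginal converges smoothly to $\alpha+\beta\prod_{i<n}b_0(\xi_i)$. Thus $\Gamma'$ converges smoothly to the triangular map $\Gamma_0'$ of that density.

\textit{Step 2: horizontal derivatives.}
Let $R=(D\Xi-I)(w',0)$, with first $n-1$ rows $R'$ and last row $R_n$. We claim that
\begin{equation}
 \|R'\|_2^2\leq C_\eps\tau,\qquad \|R_n\|_2^2\leq C_\eps .
 \label{eq:horizontal}
\end{equation}
The map $(\Theta^\tau)^{-1}$ is the identity outside the slab $|\xi_n|\leq\tau/4$. Inside, it equals $\operatorname{diag}(1,\dots,1,\tau)\,\Theta^{-1}(\xi',\xi_n/\tau)$. Since $D\Theta^{-1}\in L^2$, the $\xi'$-derivatives of $(\Theta^\tau)^{-1}-\id$ have squared $L^2$ norm at most $C_\eps\tau$. Averaging along $e_n$ does not change $\xi'$, so the first bound follows.

For the second, it suffices to bound $D\pi[\mathsf m_\tau,e_n]$ by $C_\eps$ on the range of $(\Theta^\tau)^{-1}$. Its $\xi'$-derivatives are bounded by \eqref{eq:triangular} with $i=n$, because
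\[
 \int\mathsf m_\tau\dif\xi_n\geq\alpha/2,\qquad
 \int(\mathsf m_\tau+|\nabla_{\xi'}\mathsf m_\tau|)\dif\xi_n\leq C_\eps .
\]
On that range the term containing $b$ vanishes, since $b$ is supported in the cavity. Thus $\mathsf m_\tau\leq C_\eps$ there, and \eqref{eq:jacobian} bounds the $\xi_n$-derivative. This proves \eqref{eq:horizontal}.

\textit{Step 3: the error.}
The map $\Xi$ preserves $I_{\eps/2}^{n-1}\times\T$ and is the identity outside it. On this set $L$ is affine, and the slope condition gives $DL\,\Lambda w=(w',0)$. At $L^{-1}(\xi)$, the matrix $\Lambda^{-1}D\Psi\,\Lambda w-w$ therefore has the two blocks
\[
 (D\Gamma'-I)(w'+R')+R',\qquad q^{\mathsf T}R'+P^{-1}R_n .
\]
The same formulas hold outside this set, with $R=0$. Here $D\Gamma'$ is evaluated at $\Xi(\xi)'$, which equals $\xi'$ outside the slab. Since $L$ preserves volume, \eqref{eq:horizontal} gives
\begin{equation}
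 \limsup_{\tau\to0}\mathsf c\leq C\|D\Gamma_0'-I\|_2^2+C_\eps P^{-2}.
 \label{eq:cell-bound}
\end{equation}
By \eqref{eq:triangular}, the $i$th component of $\Gamma_0'$ is
\[
 \xi_i+\frac{\beta\prod_{j<i}b_0(\xi_j)}{\alpha+\beta\prod_{j<i}b_0(\xi_j)}\,B_0(\xi_i),
 \qquad B_0'=b_0-1,\quad |B_0|\leq C\eps .
\]
Thus $D\Gamma_0'-I$ is bounded by $C$ everywhere and by $C\eps$ on $I_{2\eps}^{n-1}$. The first term in \eqref{eq:cell-bound} is at most $C\eps$. Choose $\eps$ small and then $P$ large.
\end{proof}

\begin{proposition}[Merging]
\label{prop:merging}
If $n>k$ and $Q^1,Q^2$ are flow laws, then $Q^1+Q^2\in\Cl$.
\end{proposition}

\begin{proof}
We repeat the cell construction on a fine lattice, with slowly varying slope and thickness.

\textit{Step 1: choosing the slopes.}
By Lemma~\ref{lem:closure}(a), we may apply the inverse of the second flow to both laws. Thus $Q^2=\St(\beta)$ with $\beta>0$. Let $Q^1$ have flow $F$, density $\alpha$, and velocity $w=\nabla_yF\circ F_y^{-1}$.

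We may also assume that $e_n\notin\operatorname{Im}w(y,x)$ almost everywhere. Indeed, after the shear $x\mapsto(x'+v\sin2\pi x_n,x_n)$, this condition becomes $(-2\pi v\cos2\pi x_n,1)\notin\operatorname{Im}w(y,x)$. The image of $w$ is a proper subspace. When $\cos2\pi x_n\ne0$, the condition therefore fails only for a null set of $v\in\R^{n-1}$, and Fubini's theorem gives a suitable $v$. Consequently $w_n=q_*^{\mathsf T}w'$ has a solution almost everywhere. We take the solution $q_*(y,x)$ of least norm, which is measurable.

Fix $\vartheta>0$ and choose $\eps,P$ by Lemma~\ref{lem:cell}. Let $E_j$ be the set of $(y,x)$ at which $|q_*|\leq j$ and $\mathsf c(\alpha,\beta,w;q_*,1/j)<\vartheta$. Its indicator tends to one almost everywhere. Use $(q,\tau)=(q_*,1/j)$ on $E_j$ and $(0,1)$ elsewhere. The cost of the latter choice is bounded, so for large $j$,
\begin{equation}
 \int_U\int_{\T^n}\mathsf c(\alpha,\beta,w;q,\tau)\dif x\dif y<2\vartheta|U| .
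 \label{eq:total-cost}
\end{equation}
The pair $(q,\tau)$ takes values in the compact convex set $\{|q|\leq j\}\times[1/j,1]$. Mollification and dominated convergence give a smooth pair that still satisfies \eqref{eq:total-cost}. Now $S$, $\mathsf m$, and $\Psi$ depend on $(y,x)$ as well as $\xi$.

\textit{Step 2: oscillating maps.}
Say that functions $f_N$, $N\in\mathbb N$, have \emph{profile} $\mathsf f$ if
\[
 f_N(y,x)=\mathsf f_N(y,x,N\Lambda x),\qquad
 \mathsf f_N\to\mathsf f\quad\text{in }C^\infty(\Ub\times\T^n\times\T^n).
\]
For vector-valued $f_N$, say that the maps $T_N=x+(N\Lambda)^{-1}f_N$ have profile $\mathsf T=\xi+\mathsf f$. They satisfy, uniformly,
\begin{equation}
 |T_N-x|+|\nabla_yT_N|=O(N^{-1}),\qquad
 DT_N=\Lambda^{-1}D_\xi\mathsf T(y,x,N\Lambda x)\Lambda+o(1).
 \label{eq:profile}
\end{equation}
The map $T_N$ is the restriction to the subtorus $\xi=N\Lambda x$ of
\[
 (x,\xi)\longmapsto\bigl(x+(N\Lambda)^{-1}\mathsf f_N,\ \xi+\mathsf f_N\bigr),
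\]
which preserves $\xi-N\Lambda x$ and converges smoothly to $(x,\mathsf T)$. It follows that compositions and pullbacks of densities have profiles, computed in $\xi$ with $(y,x)$ fixed. If $\mathsf T$ is a diffeomorphism in $\xi$, then $T_N$ is a flow for large $N$, and its inverse has profile $\mathsf T^{-1}$.

Line averaging obeys the same rule. Suppose $f_N\geq0$ has profile $\mathsf f\geq0$ with $\mathsf f^{e_i}>0$. Solve \eqref{eq:averaging} for $\mathsf f_N$ on $\T^n\times\T^n$ in the direction $((N\Lambda)^{-1}e_i,e_i)$, which tends to $(0,e_i)$. The implicit function theorem shows that $\pi[f_N,(N\Lambda)^{-1}e_i]$ has profile $\pi[\mathsf f,e_i]$. The averaged density has profile $\mathsf f^{e_i}$.

\textit{Step 3: the approximating laws and their densities.}
Set
\[
 S_N=(N\Lambda)^{-1}S(y,x,N\Lambda x),\quad
 \Theta_{(N)}=(N\Lambda)^{-1}\Theta(N\Lambda x),\quad
 \beta_N=\beta(x)\,b(N\Lambda x).
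\]
For large $N$, $S_N$ is a flow, and $\Theta_{(N)}$ is a collapse whose cavities support $\beta_N$. Lemmas~\ref{lem:cavities} and~\ref{lem:closure}(a) show that
\[
 (S_N^{-1})_*\Bigl[(\Theta_{(N)}^{-1})_*(S_N)_*Q^1+\St(\beta_N)\Bigr]\in\Cl .
\]
Its density $\mathsf m_N(y,x,N\Lambda x)$ has the profile $\mathsf m$ of \eqref{eq:cell}. Average successively along $(N\Lambda)^{-1}e_i$, for $i=n,\dots,1$. The composite averaging map $\Gamma_N$ has profile $\Gamma[\mathsf m]$. By Lemma~\ref{lem:closure}(b), the resulting law $Q_N$ belongs to $\Cl$.

Let $c_{N,j}(y,x)$, $j\in\Z^n$, be the Fourier coefficients of $\mathsf m_N$ in $\xi$. The density of $Q_N$ is
\[
 \sum_je^{2\pi\mathrm i j\cdot N\Lambda x}
 \int_{\R^n}\prod_i\kappa(s_i)\;e^{2\pi\mathrm i j\cdot s}\,c_{N,j}\bigl(y,x+(N\Lambda)^{-1}s\bigr)\dif s .
\]
The term $j=0$ converges smoothly to $\alpha+\beta$. The Fourier transform of $\kappa$ has a double zero at every nonzero integer. For $j\ne0$, Taylor's formula therefore bounds the integral in $C^1$ by $CN^{-2}\|c_{N,j}\|_{C^3}$. These coefficients decay rapidly, uniformly in $N$, so the sum over $j\neq0$ is $O(N^{-1})$ in $C^1$. Hence the density of $Q_N$ converges to $\alpha+\beta$ in $C^1$.

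\textit{Step 4: convergence of the sections.}
Since $\beta_N\rightharpoonup\beta$, the first estimate in \eqref{eq:profile} shows that $(\Gamma_N\circ S_N^{-1})_*\St(\beta_N)\to Q^2$ strongly.

The other sections of $Q_N$ are $\sigma_N=\Gamma_NS_N^{-1}\Theta_{(N)}^{-1}S_N(\sigma)$, where $\sigma$ has law $Q^1$. They satisfy $|\sigma_N-\sigma|=O(N^{-1})$. Put $\hat x=S_N(y,\sigma(y))$ and $\hat\xi=N\Lambda\hat x\in\T^n$. The chain rule, \eqref{eq:collapse}, and \eqref{eq:profile} give
\[
 \nabla\sigma_N-\nabla\sigma
 =\Lambda^{-1}D_\xi\Psi(S^{-1}\hat\xi)\,\Lambda w-w+o(1)\,|\hat\xi|^{-1},
\]
with the slow variables evaluated at $(y,\hat x)$ and a uniform $o(1)$. The density of $\hat x$ has profile $\alpha\det D_\xi S^{-1}$. The squared main term is continuous for $\hat\xi\ne0$ and is bounded by the integrable function $C|\hat\xi|^{-2}$. Removing a small neighbourhood of $\hat\xi=0$ and averaging over the periodic variable yields
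\[
 \lim_{N\to\infty}\int\!\!\int_U|\nabla\sigma_N-\nabla\sigma|^2\dif y\dif Q^1
 =\int_U\int_{\T^n}\alpha\,\mathsf c\dif x\dif y\leq2\vartheta|U|\max\alpha .
\]
Let $\vartheta\to0$, choosing $N$ large for each $\vartheta$. The resulting laws in $\Cl$ converge to $Q^1+Q^2$ in the sense of $\Rightarrow$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approximation}]
Let $Q\in\Cl$, and let $Q'$ be a flow law. Approximating $Q$ by flow laws and applying Proposition~\ref{prop:merging} gives $Q+Q'\in\Cl$. By induction, $\Cl$ contains every finite sum of flow laws. Lemma~\ref{lem:mixtures} approximates any law in $\Q(\rho)$ by such sums with density $\rho$. Lemma~\ref{lem:closure}(c) approximates each sum by flow laws in $\Q(\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coarea}]
By \cite[Proposition~4.1]{WZZ}, the fibres admit a smooth trivialization near $\Ub$ in which the conditional measures have smooth positive densities. In this trivialization they form a regular family on $\T^n$, and the admissible laws form $\Q(\rho)$. The action integrand is a polynomial of degree two in $\nabla\sigma$, with smooth coefficients in $(y,\sigma)$. Its expected integral is continuous under strong convergence. Apply Theorem~\ref{thm:approximation} with $k=2$, and label each particle by its position at $y_\star$.
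\end{proof}

\subsection{The crossing example and the threshold}

\begin{proof}[Proof of Proposition~\ref{prop:crossing}]
Let $\theta$ be uniform on $\{0,1\}$, and let $Z$ be independent with density $\eta$. The law $Q^0$ of $Z+\theta\gamma$ has density $\rho^0$ and action $A_0$. The competitor $(1-\eps)Q^0+\eps\St(1)$ gives the first inequality in \eqref{eq:gap}.

Suppose that the second inequality fails. Then there are $\eps_j\to0$ and flow laws $Q_j\in\Q(\rho^{\eps_j})$ with $\limsup\A(Q_j)\leq A_0$. We identify their limit and show that it is incompatible with injectivity.

\textit{Step 1: the limit is $Q^0$.}
Choose lifts with mean in $[0,1)^n$. Their laws are tight in $L^2(U;\R^n)$ by Rellich's theorem. Along a subsequence, they are represented by random sections $\sigma_j$ converging to $\sigma$ almost surely in $L^2$ and weakly in the space of square-integrable $H^1$-valued random variables. The limit has density $\rho^0$ and action at most $A_0$.

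The support of $\rho^0_y$ lies in $B(0,1/5)$. On $B(0,1/5)+\Z^n$, the nearest-integer map is Lipschitz. Its composition with $\sigma$ is an integer-valued $H^1$ map, hence constant. Subtracting this constant, assume $|\sigma|<1/5$.

On the connected set $U'=U\setminus\overline{B(0,2)}$, either $|\sigma|\leq r$ or $|\sigma-\gamma|\leq r$. The $H^1$ function $\min\{1,(|\sigma|-r)_+/r\}$ is zero in the first case and one in the second. It therefore equals a random constant $\theta\in\{0,1\}$ on $U'$. Put $Z=\sigma-\theta\gamma$. The marginal constraint shows that $\E\theta=1/2$ and that, for almost every $y\in U'$, $Z(y)$ has conditional density $\eta$ given $\theta$. Since $\eta$ is even, $\E[\theta Z]$ vanishes on $U'$. Harmonicity of $\gamma$ now removes the mixed term in
\[
 \frac12\E\int_U|\nabla\sigma|^2
 =A_0+\int_U\nabla\gamma:\nabla\E[\theta Z]+\frac12\E\int_U|\nabla Z|^2 .
\]
Thus $Z$ is constant in $y$, and $\sigma$ has law $Q^0$. The actions converge, so $\E\|\nabla\sigma_j-\theta\nabla\gamma\|_2^2\to0$.

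\textit{Step 2: disjoint populations cannot converge to this limit.}
Let $\theta_j$ be the indicator of $\|\nabla\sigma_j\|_2>\|\nabla\gamma\|_2/2$. It is a function of the section, and $\theta_j\to\theta$ in probability. Let $f_j$ and $g_j$ be the densities of the parts of $Q_j$ on which $\theta_j=1$ and $\theta_j=0$. They are uniformly bounded and
\[
 f_j+g_j=\rho^{\eps_j},\qquad
 f_j\rightharpoonup f=\tfrac12\eta(x-\gamma(y)),\qquad
 g_j\rightharpoonup g=\tfrac12\eta(x).
\]
Exactly one section of a flow passes through each point $(y,x)$, so $f_jg_j=0$ almost everywhere.

For $\varphi\in C_c^\infty(U\times\T^n)$, the function $\partial_i[\varphi(y,\sigma_j(y))]$ has zero integral over $U$. Therefore
\begin{align*}
 \iint g_j\,\partial_i\varphi&=-\E\int_U(1-\theta_j)\,\nabla_x\varphi(y,\sigma_j)\cdot\partial_i\sigma_j,\\
 \iint f_j\,(\partial_i+\partial_i\gamma\cdot\nabla_x)\varphi
 &=-\E\int_U\theta_j\,\nabla_x\varphi(y,\sigma_j)\cdot(\partial_i\sigma_j-\partial_i\gamma).
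\end{align*}
By Step 1 and the density bound, both right-hand sides are $o(1)\|\nabla_x\varphi\|_2$. The corresponding integrals for $g$ and $f$ vanish. Put $u_j=g_j-g$, so that $f_j-f+u_j\to0$ uniformly. It follows that $\partial_iu_j$ and $\partial_i\gamma\cdot\nabla_xu_j$ tend to zero in $H^{-1}$ for every $i$.

On a small ball $B$ about $y^0$, the matrix $\nabla\gamma$ has a smooth right inverse. Hence $\nabla_{y,x}u_j\to0$ in $H^{-1}_{\mathrm{loc}}(B\times\T^n)$. Also $u_j\to0$ in $H^{-1}$, since $u_j\rightharpoonup0$ in $L^2$. Apply the Fourier identity $\|v\|_2^2=\|v\|_{H^{-1}}^2+\|\nabla v\|_{H^{-1}}^2$ on $\R^k\times\T^n$ to cutoffs of $u_j$. It gives $u_j\to0$ in $L^2_{\mathrm{loc}}(B\times\T^n)$. Thus $fg=\lim f_jg_j=0$ there. This contradicts $f(y^0,0)g(y^0,0)=\eta(0)^2/4>0$ and proves \eqref{eq:gap}.

\textit{Step 3: the bound for $n=2$.}
Let $F$ be the flow of a flow law $Q\in\Q(\rho^\eps)$, with $\eps\leq1/2$. In the coordinates $(\gamma,y_3,\dots,y_k)$ near $y^0$, consider a circle $O$ on which $|\gamma|=t\in[5r,10r]$ and the other coordinates are fixed in $[-r,r]$. It bounds a disc in $U$. Let $d(y,x)$ be the distance in $\T^2$ from $x$ to $\{0,\gamma(y)\}$. Call a seed $z$ \emph{confined} if $d(y,F(y,z))<2r$ for all $y\in O$.

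A confined seed stays near the same one of the two centres along all of $O$. Suppose two confined seeds follow different centres. Suitable lifts of their sections then have a difference within $4r$ of $\gamma$ on $O$. This difference has nonzero winding number, so it vanishes in the disc, contrary to injectivity. Thus all confined seeds follow one centre. The other component has mass at least $(1-\eps)/2$, so the unconfined seeds have probability at least $1/4$.

For an unconfined seed, the Lipschitz function $y\mapsto\min\{r,(d(y,F(y,z))-r)_+\}$ attains the value $r$ on $O$. Bounding its maximum by its mean plus its total variation gives
\[
 r\leq C\int_O1_{\{d(y,F)>r\}}\,(1+|\nabla_yF|)\dif\mathcal H^1 .
\]
For each $y$, the set $\{d>r\}$ has $\rho_y^\eps$-probability at most $\eps$. Integrate over the seeds and the circles, and apply Cauchy--Schwarz. We obtain $1\leq C(\eps+\sqrt{\eps\A(Q)})$, with $C$ independent of $Q$ and $\eps$. Hence $\A(Q)\geq c/\eps$ for small $\eps$.
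\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Theorem~\ref{thm:approximation} gives equality for $n>k$, and Proposition~\ref{prop:crossing} excludes it for $2\leq n\leq k$. It remains to treat $n=1$.

Let $Q\in\Q(\rho)$, and choose lifts $\sigma$ with mean in $[0,1)$. The average velocity $v(y,x)=\E[\nabla\sigma(y)\mid\sigma(y)=x\bmod1]$ satisfies
\[
 \partial_i\rho+\partial_x(\rho v_i)=0,\qquad
 \int_\T\rho v_i\dif x=\partial_i\E\sigma .
\]
On the circle these conditions determine $v$. Let $T_y$ be a lift of $\Gamma[\rho]_y^{-1}$, and set
\[
 F_y(z)=T_y(z+c(y)),\qquad c(y)=\E\sigma(y)-\int_0^1T_y(z)\dif z .
\]
Then $c\in H^1(U)$. For $z$ uniform on $[0,1)$, the law of $F(\cdot,z)$ has density $\rho$ and mean $\E\sigma$, so it has the same average velocity $v$. Each $F_y$ is invertible, so its velocity equals this average. Its action is $\frac12\iint\rho|v|^2$, which is at most $\A(Q)$ by Jensen's inequality. Approximating $c$ in $H^1$ by smooth functions gives flow laws in $\Q(\rho)$ with converging action. Thus $\Einv(\rho)\leq\Ecoh(\rho)$.
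\end{proof}

\section{Conclusions}
On tori, invertible generators approach the least action of every regular family exactly when the state is one-dimensional or has more dimensions than the condition. In the latter case they approximate every coherent realization. In the remaining dimensions, crossing populations can force a positive additional cost, which one auxiliary coordinate removes.

The approximating flows oscillate on several scales, and we obtain no uniform bound on their seed derivatives. Our proofs do not cover other closed fibres or prescribed joint laws on $\partial U$. We also leave open whether $\Einv/\Ecoh$, which is unbounded for $n=2$, is bounded for $3\leq n\leq k$.

\end{document}
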